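# The cost of realizing the reduced Wolfe condition in the SQP method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A piecewise line-search keeps the BFGS matrices of the SQP method positive definite by finding a point that decreases a merit function and satisfies a reduced Wolfe condition. We study how many evaluations are needed to find such a point, by any method. The problems considered have bounded derivatives up to order $p+1$ and a bounded initial merit gap. Their constraint Jacobian stays in a ball, on which it determines the tangent basis smoothly. If the initial reduced slope is $-\varepsilon$ and derivatives up to order $p$ are evaluated, a predictor-corrector search needs $O(\varepsilon^{-1-1/(p^2+2p)})$ evaluations, which is $O(\varepsilon^{-4/3})$ for $p=1$. For every smooth orthonormal choice of basis, this bound is optimal, even among randomized algorithms, when the number of degrees of freedom is polynomially large in $1/\varepsilon$. With the Householder basis, $\Omega(1/\varepsilon)$ evaluations are already needed for five variables and one constraint. With a variable elimination basis, $O(\log^2(1/\varepsilon))$ evaluations suffice.

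**Key words:** BFGS formula, equality constrained optimization, evaluation complexity, null space basis, piecewise line-search, successive quadratic programming.

**Abbreviated title:** Cost of the reduced Wolfe condition.

**AMS Subject Classification:** primary: 65K05; secondary: 90C30, 90C60.

## 1 Introduction

This paper deals with a single iteration of the quasi-Newton SQP method for the problem

$$\min\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ $(1\le m<n)$ are smooth. Let $A(x)$ be the Jacobian of $c$, let the columns of $Z^-(x)$ be a basis of its null space, and let $g(x)=Z^-(x)^\top\nabla f(x)$ be the reduced gradient. Progress is measured by the merit function

$$\Theta(x)=f(x)+\mu^\top c(x)+\sigma\|c(x)\|. \tag{1.2}$$

At an iterate $x_k$, the method holds a positive definite matrix $M_k$, which defines the reduced tangent direction $-H_kg_k$, where $H_k=(Z_k^{-\top}M_kZ_k^-)^{-1}$. We denote by $u$ the unit vector with this direction. The BFGS update of $M_k$ with a pair $(\gamma_k,\delta_k)$ is positive definite exactly when $\gamma_k^\top\delta_k>0$.

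Powell [17] and Byrd, Tapia, and Zhang [8] obtain this inequality by correcting $\gamma_k$. Armand and Gilbert [5], building on Gilbert's work on reduced methods [12, 13], obtain its tangential part from the choice of $x_{k+1}$. They require a decrease of $\Theta$ and the *reduced Wolfe condition*

$$g(x_{k+1})^\top u\ \ge\ \omega_2\, g(x_k)^\top u,\qquad 0<\omega_2<1. \tag{1.3}$$

Since (1.3) can fail on the whole SQP half-line, their piecewise line-search (PLS) follows a broken line approximating a curved guiding path. They prove that the search is finite under natural boundedness assumptions. To our knowledge, neither the cost of this search nor that of its task has been estimated.

Without constraints, the task is cheap. If the initial slope is $-\varepsilon$, the gradient is Lipschitz continuous, and the function is bounded below, a bracketing and bisection scheme such as the one in [16] finds a Wolfe point in $O(\log(1/\varepsilon))$ evaluations. By comparison, finding an $\varepsilon$-stationary point with derivatives up to order $p$ takes of the order of $\varepsilon^{-(p+1)/p}$ evaluations (Carmon, Duchi, Hinder, and Sidford [9]; see [14] for constrained problems). We ask where the reduced Wolfe condition lies between these two extremes.

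The answer depends on how $Z^-(x)$ is computed from $A(x)$. Set $\varepsilon=-g(x_k)^\top u$ and

$$\nu=1+\frac1{p^2+2p},$$

so that $\nu=\frac43,\frac98,\frac{16}{15}$ for $p=1,2,3$. On the class of problems of Section 2, we obtain the following bounds on the worst-case number of evaluations in one search.

| Tangent basis | Dimension | Bound | Statement |
|---|---|---|---|
| any smooth basis | any | $O(\varepsilon^{-\nu})$ | Theorem 3.1 |
| variable elimination | any | $O(\log^2(1/\varepsilon))$ | Proposition 3.2 |
| any smooth orthonormal basis | $n-m\ge C\varepsilon^{-20}$ | $\Omega(\varepsilon^{-\nu})$ | Theorem 4.4 |
| Householder | $n\ge5$, $m=1$ | $\Omega(1/\varepsilon)$ | Theorem 5.1 |

The lower bounds apply to randomized algorithms with arbitrary trial points. They hold from a feasible iterate with $M_k=I$, and even if (1.3) is weakened to $\gamma_k^\top\delta_k>0$. Thus orthonormalizing a well conditioned elimination basis changes the worst-case cost from polylogarithmic to polynomial.

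A related difficulty is known in Riemannian optimization. Huang, Gallivan, and Absil [15] impose a locking condition on an isometric vector transport so that a one-dimensional search gives positive curvature. Tian, Hu, Yao, and Li [18] avoid transport by working in a chart. These works give sufficient conditions for a one-dimensional search to succeed, but no lower bound for searches of other kinds.

The rest of the paper has five sections. Section 2 defines the search problem, and Section 3 gives the two upper bounds. Section 4 proves that the exponent $\nu$ is optimal for all orthonormal bases. Section 5 treats the Householder basis in small dimension, and Section 6 discusses the scope of the results.

## 2 Background material and notation

Vectors carry the Euclidean norm, also in (1.2). Matrices and derivatives $D^j$ carry the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We fix an integer $p\ge1$, a vector $\mu\in\mathbb R^m$, and numbers

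$$r\in(0,\tfrac12],\quad K\ge1,\quad L>0,\quad \sigma\ge0,\quad 0<\omega_1<\omega_2<1 .$$

The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $p,r,K,L,\|\mu\|,\sigma,\omega_1,\omega_2$. They never depend on $n$, $m$, or $\varepsilon$.

Let $A_0$ be an $m\times n$ matrix with orthonormal rows, and let $\mathcal B=\{A:\|A-A_0\|\le r\}$. A *basis rule* is a $C^{p+1}$ map $\mathcal Z$ on $\mathcal B$ such that the columns of $\mathcal Z(A)$ form a basis of the null space of $A$ and

$$\|D^j\mathcal Z\|\le K,\qquad 0\le j\le p+1. \tag{2.1}$$

The rule is *orthonormal* if $\mathcal Z(A)^\top\mathcal Z(A)=I$. We work on a ball because smooth rules exist locally (Coleman and Sorensen [10]), but in general not on the set of all full rank matrices (Byrd and Schnabel [7]). When $m=1$, we identify $A$ with the vector $a=A^\top$ and write $a_0=A_0^\top$.

The following rules satisfy (2.1) with a constant depending only on $p$.

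- The *elimination rule* is $\mathcal Z^{\rm E}(A)=Z_0-A_0^\top(AA_0^\top)^{-1}AZ_0$, where $Z_0$ is an orthonormal basis of the null space of $A_0$. For $A_0=(I\ \ 0)$, it corresponds to the usual partition into basic and nonbasic variables. Its singular values lie in $[1,(1+4r^2)^{1/2}]$.
- Its polar factor $\mathcal Z^{\rm E}(\mathcal Z^{{\rm E}\top}\mathcal Z^{\rm E})^{-1/2}$ is an orthonormal rule.
- For $m=1$ and $a_0=(0,\dots,0,1)^\top$, the *Householder rule* takes the first $n-1$ columns of $I-2ww^\top/\|w\|^2$, where $w=a+\|a\|a_0$. Up to the ordering of the variables, this is the orthonormal basis given by a Householder QR factorization of $A^\top$.

We place the iterate $x_k$ at the origin and set

$$Z^-(x)=\mathcal Z(A(x)),\qquad v(x)=Z^-(x)u,\qquad s(x)=g(x)^\top u=\nabla f(x)^\top v(x).$$

A *search problem of level* $\varepsilon\in(0,\frac12]$ consists of a unit vector $u$ and functions $f,c$ of class $C^{p+1}$ such that, on $\mathbb R^n$,

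$$\|\nabla f\|\le L,\qquad A(\cdot)\in\mathcal B,\qquad \|D^jf\|,\ \|D^jc\|\le L\quad(2\le j\le p+1), \tag{2.2}$$

and

$$\Theta(0)-\inf\Theta\le L,\qquad s(0)=-\varepsilon. \tag{2.3}$$

A *search algorithm* knows the constants, the rule, $u$, and $\varepsilon$. It selects trial points successively, possibly at random. An *evaluation* returns the derivatives of $f$ and $c$ of orders $0,\dots,p$ at a trial point. The output must be a trial point, and only evaluations are counted.

For the upper bounds, we start from any $x^0$ with $\Theta(x^0)\le\Theta(0)$ and find $x$ such that

$$\Theta(x)\le\Theta(x^0)\quad\text{and}\quad s(x)\ge-\omega_2\varepsilon. \tag{2.4}$$

One can take for $x^0$ the Armijo point along the SQP direction. The decrease on which the convergence proof of [5, Theorem 5.3] rests is then retained.

For the lower bounds, we only ask for the weaker property

$$\Theta(x)\le\Theta(0)\quad\text{and}\quad s(x)>-\varepsilon. \tag{2.5}$$

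We also restrict ourselves to *standard* problems, meaning those with

$$c(0)=0,\qquad A(0)=A_0,\qquad \nabla f(0)=-\varepsilon Z^-(0)u .$$

For a standard problem and $M_k=I$, the vector $u$ is the normalized reduced SQP direction, $\varepsilon=\|g_k\|$, and the multiplier of the quadratic subproblem is zero. The descent condition [5, (2.22)] then reads $\|\mu\|\le\sigma$, and it implies $\Theta\ge f$. Moreover, since $c_k=0$, the product $\gamma_k^\top\delta_k$ of [5, Section 3.4] is a positive multiple of $s(x_{k+1})+\varepsilon$, whatever the augmentation parameter. The second inequality in (2.5) is therefore the curvature condition itself. Finally, since $A(0)=A_0$, the lower bounds cover rules that are recentered at the current iterate.

## 3 Two search algorithms

### 3.1 Guiding path

By (2.1) and (2.2), the derivatives of $v$ of orders $0,\dots,p$ are bounded by $C$, and $s$ and $\Theta$ are Lipschitz continuous with constant $C$. We use the longitudinal path of Gilbert [12], defined by

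$$q_x'(\xi)=v(q_x(\xi)),\qquad q_x(0)=x .$$

Since $A(\cdot)v(\cdot)=0$, the function $c$ is constant along $q_x$. Hence

$$\Theta(q_x(h))=\Theta(x)+\int_0^h s(q_x(\xi))\,d\xi. \tag{3.1}$$

As $q_x(\tau)=x+\tau v(x)+O(\tau^2)$, it follows that

$$\Theta(x+\tau v(x))=\Theta(x)+\tau s(x)+O(\tau^2). \tag{3.2}$$

### 3.2 A predictor-corrector search

The search does not have to stay close to one guiding path. It is enough that each step decrease $\Theta$ almost as much as the path would. This can be achieved with much longer steps.

An evaluation at $x$ determines $D^jv(x)$ for $j\le p-1$, and hence the Taylor polynomial $\hat q_x$ of degree $p$ of $q_x$ at $0$. An evaluation at $y$ determines the model $\Theta_y$, obtained by replacing $f$ and $c$ in (1.2) by their Taylor polynomials of degree $p$ at $y$. There are constants $C_1,C_2$ such that

$$\|q_x(h)-\hat q_x(h)\|\le C_1h^{p+1},\qquad |\Theta(z)-\Theta_y(z)|\le C_2\|z-y\|^{p+1}. \tag{3.3}$$

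Set $\eta=(\omega_2-\omega_1)/2$. Let $h$ be the largest number in $(0,1]$ satisfying

$$2C_2\,(C_1h^{p+1})^{p+1}\le\eta\varepsilon h, \tag{3.4}$$

and let $\tau=\eta\varepsilon/C_3$, where $C_3$ is a sufficiently large constant.

PREDICTOR-CORRECTOR SEARCH:

0. Set $x=x^0$.
1. If $s(x)\ge-\omega_2\varepsilon$, return $x$.
2. Set $y=\hat q_x(h)$. Let $x^+$ minimize $\Theta_y(z)$ subject to $\|z-y\|\le C_1h^{p+1}$.
3. If $\Theta(x^+)\le\Theta(x)-\omega_1\varepsilon h$, replace $x$ by $x^+$ and go to Step 1.
4. While $s(x)<-\omega_2\varepsilon$, replace $x$ by $x+\tau v(x)$. Then return $x$.

For $p=1$, the corrector in Step 2 solves a convex trust region subproblem of the type used by Fletcher for composite functions [11, Chapter 14].

**Theorem 3.1.** *For any basis rule and any search problem of level $\varepsilon$, the predictor-corrector search returns a point satisfying* (2.4) *after at most $C\varepsilon^{-\nu}$ evaluations.*

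**Proof.** By (3.3), the point $q_x(h)$ is feasible for the subproblem of Step 2. Applying the model error bound at $x^+$ and at $q_x(h)$, and then (3.4), we get

$$\Theta(x^+)\le\Theta(q_x(h))+\eta\varepsilon h. \tag{3.5}$$

The test in Step 3 succeeds at most $L/(\omega_1\varepsilon h)$ times. By (3.4), $h\ge\varepsilon^{1/(p^2+2p)}/C$. Each pass costs two evaluations, so Steps 0–3 cost $O(\varepsilon^{-\nu})$ evaluations.

Suppose that the test fails at $x$. By (3.5) and (3.1), there is $\xi\in[0,h]$ such that

$$s(q_x(\xi))>-(\omega_1+\eta)\varepsilon=-(\omega_2-\eta)\varepsilon .$$

Let $x_i$ be the Euler iterates starting from $x$ with step $\tau$. The usual error estimate gives $\|x_i-q_x(i\tau)\|\le C\tau$ for $i\tau\le1$. For $i=\lfloor\xi/\tau\rfloor$ and $C_3$ large enough, we deduce

$$s(x_i)\ge s(q_x(\xi))-C\tau\ge-\omega_2\varepsilon .$$

Thus Step 4 stops after at most $1/\tau=O(1/\varepsilon)$ steps. By (3.2), each of these steps changes $\Theta$ by at most $-\omega_2\varepsilon\tau+C\tau^2\le-\omega_1\varepsilon\tau$. This proves (2.4). □

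### 3.3 The elimination basis

With the elimination rule, distant points of the guiding path can be computed without following it. This is the restoration step of the generalized reduced gradient method [2], and it makes bisection possible.

**Proposition 3.2.** *With the elimination rule, a point satisfying* (2.4) *can be found, for any search problem of level $\varepsilon$, in at most $C\log^2(1/\varepsilon)$ evaluations.*

**Proof.** Write $q=q_{x^0}$. Since $Z_0^\top v=u$, we have

$$q(\xi)=x^0+\xi Z_0u+A_0^\top z(\xi),\qquad \|z(\xi)\|\le K\xi .$$

Since $c(q(\xi))=c(x^0)$, the vector $z(\xi)$ is a fixed point of

$$z\mapsto z+c(x^0)-c(x^0+\xi Z_0u+A_0^\top z).$$

The Jacobian $(A_0-A)A_0^\top$ of this map has norm at most $\frac12$. Take $\tau=\eta\varepsilon/C_3$, with $C_3$ large. For $\xi=O(1/\varepsilon)$, a point $\tilde q(\xi)$ within $\tau^2$ of $q(\xi)$ is obtained in $O(\log(1/\varepsilon))$ fixed point iterations from $z=0$. Note that $\tilde q(0)=x^0$.

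Call $\xi\in\tau\mathbb N$ *good* if $\Theta(\tilde q(\xi))\le\Theta(x^0)-\omega_1\varepsilon\xi$. Then $0$ is good, and no $\xi>L/(\omega_1\varepsilon)$ is good. In $O(\log(1/\varepsilon))$ bisections, we find a good $\xi$ such that $\xi+\tau$ is not good. By (3.1),

$$-\omega_1\varepsilon\tau<\Theta(\tilde q(\xi+\tau))-\Theta(\tilde q(\xi))=\tau s(\tilde q(\xi))+O(\tau^2).$$

For $C_3$ large enough, $\tilde q(\xi)$ therefore satisfies (2.4). □

## 4 Optimality for orthonormal bases

We now show that the balance (3.4) cannot be improved. Over a length $h$, a perturbation of the constraint allowed by (2.2) can deflect the guiding path by a distance $\rho\approx h^{p+1}$, in a hidden direction. The objective will have a well of width $\rho$ and depth about $\rho^{p+1}$ that follows this deflection. When $\rho^{p+1}$ exceeds a multiple of $\varepsilon h$, missing the well loses more than is gained along the length $h$. A fixed proportion of the deflections must then be discovered.

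In Sections 4.1 and 4.2, we suppose that $m=1$, $n\ge4$, and $\mathcal Z$ is orthonormal.

We use the following auxiliary functions. Let $S:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. On any Euclidean space, set

$$\beta(y)=1-S\big((4\|y\|^2-1)/3\big),\qquad \psi(y)=1-\beta(2y).$$

Thus $\beta=1$ for $\|y\|\le\frac12$ and $\beta=0$ for $\|y\|\ge1$, while $\psi=0$ for $\|y\|\le\frac14$ and $\psi=1$ for $\|y\|\ge\frac12$. Their derivatives are bounded independently of the dimension.

Given $T\ge1$, define $F$ by $F(0)=0$ and $F'(t)=-(1+S(t))(1-S(t-T))$. Then $F'(0)=-1$, and

$$F>0\ \text{on }(-\infty,0),\quad F'\le-1\ \text{on }[0,T],\quad F'=-2\ \text{on }[1,T],\quad F\ge-2(T+1). \tag{4.1}$$

### 4.1 An orthonormal basis turns in many directions

The first lemma shows that many deflections are available, whatever the orthonormal rule. Its proof uses the divergence identity underlying Bochner's method [20]. For the elimination rule, by contrast, the Jacobian in the statement has rank at most one.

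**Lemma 4.1.** *Let $0<r_0\le r$. There are a unit vector $u$ and a point $\bar a$ with $\|\bar a-a_0\|\le r_0$ such that the Jacobian $J$ of $a\mapsto\mathcal Z(a)u$ at $\bar a$ satisfies $\|J\|_F\ge r_0\sqrt n/20$.*

**Proof.** Let $\delta\sqrt n$ be the maximum of this Frobenius norm over all such $u$ and $\bar a$. Denote by $z_i(a)$ the columns of $\mathcal Z(a)$ and by $J_i$ their Jacobians, and set $w=\sum_i(\operatorname{tr}J_i)z_i$. On the ball $\|a-a_0\|\le r_0$, orthonormality and the definition of $\delta$ give

$$\|w\|=\Big(\sum_i(\operatorname{tr}J_i)^2\Big)^{1/2}=\max_{\|u\|=1}\operatorname{tr}\sum_iu_iJ_i\le\delta n,\qquad \sum_i|\operatorname{tr}(J_i^2)|\le\delta^2n^2 .$$

Taking the divergence of each row of $\sum_iz_iz_i^\top=I-aa^\top/\|a\|^2$, we obtain

$$w+\sum_iJ_iz_i=-(n-1)\frac a{\|a\|^2}.$$

Since $z_i$ is $C^2$, we also have

$$\operatorname{div}\big((\operatorname{tr}J_i)z_i-J_iz_i\big)=(\operatorname{tr}J_i)^2-\operatorname{tr}(J_i^2).$$

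Summing over $i$ and using the preceding identity yields

$$2\operatorname{div}w+\frac{(n-1)(n-2)}{\|a\|^2}=\|w\|^2-\sum_i\operatorname{tr}(J_i^2).$$

We average this equation over the ball. The second term is at least $n^2/6$, because $n\ge4$ and $\|a\|\le\frac32$. By the divergence theorem, the mean of $\operatorname{div}w$ is at most $(n/r_0)\delta n$ in absolute value. Hence $\frac16\le2\delta/r_0+2\delta^2$, which is impossible if $\delta<r_0/20$. □

### 4.2 Preparing the deflections

With $u$ and $\bar a$ given by Lemma 4.1, write $V(a)=\mathcal Z(a)u$ and $\bar v=V(\bar a)$. The next lemma fixes $r_0$. It moves the constraint gradient from $a_0$ to $\bar a$ and straightens the resulting guiding paths.

**Lemma 4.2.** *If $r_0$ is a sufficiently small constant, there are a smooth function $c_0$, a $C^{p+1}$ map $\Phi:\mathbb R^n\to\mathbb R^n$, and a vector $\ell$ with $\|\ell\|\le\frac32$ and $\ell^\top\bar v=1$, such that the following properties hold with $t(x)=\ell^\top\Phi(x)$.*

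- *(i) $c_0(0)=0$, $\nabla c_0(0)=a_0$, $\|\nabla c_0-a_0\|\le r/2$, and $\|D^jc_0\|\le L/2$ for $2\le j\le p+1$.*
- *(ii) $\Phi(0)=0$, $\nabla t(0)=V(a_0)$, and $\|D^j\Phi\|\le C$ for $1\le j\le p+1$.*
- *(iii) $D\Phi(x)V(\nabla c_0(x))=\bar v$ when $t(x)\ge0$.*
- *(iv) $\nabla c_0(x)=\bar a$ and $D\Phi(x)=I$ when $t(x)>2$.*

**Proof.** Take $c_0(x)=\bar a^\top x+\beta(x)(a_0-\bar a)^\top x$. Then (i) holds for small $r_0$. The field $v_0=V(\nabla c_0)$ has bounded derivatives up to order $p+1$ and equals $\bar v$ outside the unit ball. Moreover, $v_0-\bar v$ and $Dv_0$ are uniformly $O(r_0)$.

Let $\varphi_\xi$ be the flow of $v_0$, and set $\Phi(x)=\varphi_5(x)-\varphi_5(0)$. The variational equations and Gronwall's lemma bound the derivatives of $\Phi$. They also give $D\Phi=I+O(r_0)$, while integration of $v_0$ gives $\Phi(x)=x+O(r_0)$, both uniformly in $x$.

Set $\ell=D\Phi(0)^{-\top}V(a_0)=\bar v+O(r_0)$. Then (ii) holds. For small $r_0$, we have everywhere

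$$\|\ell\|\le\tfrac32,\qquad \ell^\top v_0\ge\tfrac12,\qquad |t(x)-\ell^\top x|\le\tfrac12 .$$

The half-space $\{\ell^\top x>\frac32\}$ does not meet the unit ball and is forward invariant, so that $\varphi_5$ is a translation on it. It contains $\{t>2\}$, which proves (iv).

If $t(x)\ge0$, then $\ell^\top\varphi_5(x)\ge-\frac12+\frac52>\frac32$. Therefore $D\Phi(x)v_0(x)=v_0(\varphi_5(x))=\bar v$, which is (iii). At $x=0$, this gives $\ell^\top\bar v=\|V(a_0)\|^2=1$. □

We next select deflections that hardly interfere with each other.

**Lemma 4.3.** *There is a constant $C$ with the following property. If $R\ge1$ is an integer and $n\ge CR^5$, there are unit vectors $e_1,\dots,e_R$ and vectors $b_1,\dots,b_R$ such that:*

- *(i) $Jb_i=e_i$ and $\|b_i\|\le C$;*
- *(ii) the spaces $E_i=\operatorname{span}\{e_i,b_i\}$ are orthogonal to each other and to $\bar v$;*
- *(iii) if $k\ne i$ and $a\in\mathcal B\cap(\bar a+\operatorname{span}\{\ell,b_i\})$, the orthogonal projection of $V(a)$ on $E_k$ has norm at most $1/R$.*

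**Proof.** Let $\delta=r_0/20$. Since $\|J\|\le K$ and $\|J\|_F^2\ge\delta^2n$, at least $3\delta^2n/(4K^2)$ singular values of $J$ are not smaller than $\delta/2$. Let $Y$ be the span of the corresponding left singular vectors. On $Y$, the matrix $J$ has a linear right inverse $J^-$ of norm at most $2/\delta$.

Choose unit vectors $e_i\in Y$ successively, and set $b_i=J^-e_i$. Property (ii) imposes at most $2+4(i-1)$ homogeneous linear conditions on $e_i$. We thus obtain $R'=\lfloor\dim Y/4\rfloor$ pairs satisfying (i) and (ii).

Fix $i$. The set of points $a$ in (iii) has dimension at most two and diameter at most one. It therefore has a $1/(2KR)$-net with $O(R^2)$ points. At each net point, the unit vector $V(a)$ has a projection longer than $1/(2R)$ on at most $4R^2$ of the orthogonal spaces $E_k$. Since $V$ is $K$-Lipschitz, (iii) fails for only $O(R^4)$ indices $k$.

Join $i$ and $k$ by an edge when (iii) fails for $(i,k)$ or for $(k,i)$. This graph on $R'$ vertices has average degree $d=O(R^4)$. By Turán's theorem (see [4]), it has an independent set of at least $R'/(d+1)$ vertices. This number is at least $R$ when $n\ge CR^5$ and $C$ is large. □

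### 4.3 The lower bound

**Theorem 4.4.** *There are constants $C$ and $\varepsilon_0>0$ with the following property. Suppose that the basis rule is orthonormal, that $\|\mu\|\le\sigma$, that $\varepsilon\le\varepsilon_0$, and that $n-m\ge C\varepsilon^{-20}$. Then, for any randomized search algorithm making at most $\varepsilon^{-\nu}/C$ evaluations, there is a standard search problem of level $\varepsilon$ on which it finds a point satisfying* (2.5) *with probability at most $\frac14$.*

**Proof.** Our problems will have $f(0)=0$ and $f\ge-L$. Since $\Theta\ge f$, the gap condition in (2.3) will hold, and (2.5) will imply

$$f(x)\le0\quad\text{and}\quad s(x)>-\varepsilon. \tag{4.2}$$

We prove that a point satisfying (4.2) is hard to find.

It is enough to consider $m=1$. Indeed, let $a_0^\top$ be the first row of $A_0$, let $A_1$ be formed of the other rows, and let $P$ be the orthogonal projector on the null space $E$ of $A_1$. Freezing the rows $A_1$ in $\mathcal Z$ gives an orthonormal rule for one constraint on $E$. A standard problem $(f,c)$ on $E$ extends to the standard problem with objective $f(Px)$ and constraints $(c(Px),A_1x)$, whose reduced slope is $s(Px)$.

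*Construction.* Let $\kappa\in(0,1]$ be a small constant, fixed below, and set

$$h=\Big(\frac{10\varepsilon}{\kappa^{p+2}}\Big)^{1/(p^2+2p)},\qquad \rho=\kappa h^{p+1},\qquad \theta=\frac\rho h,$$

$$\Lambda=\kappa\rho^{p+1}=10\varepsilon h,\qquad N=\lfloor\rho^{-p-1}\rfloor,\qquad T=3+Nh .$$

For fixed $\kappa$ and $\varepsilon\to0$, the numbers $h$ and $\theta$ tend to zero, and $N$ is of exact order $\varepsilon^{-\nu}$. For small $\varepsilon$, we have $Nh\ge4$ and $1/N\le2\rho^2\le\theta^2$.

Since $N^{15}=O(\varepsilon^{-20})$, Lemma 4.3 applies with $R=N^3$. Split the $R$ pairs into $N$ groups of $N^2$ pairs. Let $P_j$ be the orthogonal projector on the sum of the spaces $E_i$ of group $j$. In each group, draw one pair $(e^j,b^j)$, uniformly and independently.

Define the intervals $I_j=[3+(j-1)h,\,3+jh]$, the functions $S_j(t)=S((t-3)/h-j+1)$, and the scalar function $\chi(z)=z\beta(z)$. For $X\in\mathbb R^n$, set

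$$\phi(X)=\rho h\sum_{j=1}^NS_j'(\ell^\top X)\,\chi(b^{j\top}X/h),$$

$$\Psi(X)=\Lambda\sum_{j=1}^N\psi(y_j),\qquad\text{where}\quad y_j=P_jX/\rho-S_j(\ell^\top X)e^j .$$

With $X=\Phi(x)$ and $t=\ell^\top X$, the problem is

$$c(x)=c_0(x)+\phi(X),\qquad f(x)=\varepsilon F(t)+\Psi(X).$$

*The problem is standard.* At any $t$, at most one $S_j$ has nonzero derivatives, and $|S_j^{(i)}|\le Ch^{-i}$. Hence

$$\|D^i\phi\|\le C\rho h^{-i}\le C\kappa,\qquad 1\le i\le p+1. \tag{4.3}$$

The same bounds hold for the derivatives of $\Gamma(t)=\rho\sum_jS_j(t)e^j$.

We have $\Psi(X)=G(X-\Gamma(\ell^\top X))$, where $G(X)=\Lambda\sum_j\psi(P_jX/\rho)$. The ranges of the $P_j$ are orthogonal, so that

$$\|\nabla G\|\le C\Lambda\sqrt N/\rho\le C\kappa,\qquad \|D^iG\|\le C\Lambda\rho^{-i}\le C\kappa\quad(2\le i\le p+1).$$

The second bound uses $\sum_j\|P_jw_1\|\cdots\|P_jw_i\|\le\|w_1\|\cdots\|w_i\|$, which follows for $i\ge2$ from the Cauchy–Schwarz inequality. By the chain rule, the derivatives of $f$ and of $c-c_0$ of orders $1,\dots,p+1$ are bounded by $C(\kappa+\varepsilon)$, with $C$ independent of $\kappa$. Also, by (4.1) and $Nh\ge4$,

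$$\varepsilon F\ge-4\varepsilon Nh=-\tfrac25N\Lambda\ge-\kappa. \tag{4.4}$$

We now fix $\kappa$ so small that (2.2) and $f\ge-L$ hold for all small $\varepsilon$. Since $\phi$ and $\Psi$ vanish near the origin, Lemma 4.2 gives $f(0)=c(0)=0$, $\nabla c(0)=a_0$, and $\nabla f(0)=-\varepsilon V(a_0)$. The problem is thus standard and of level $\varepsilon$.

*The slope satisfies $s\le-\varepsilon$ whenever $0\le t\le T$.* If $0\le t\le3$, then $\nabla c=\nabla c_0$, and Lemma 4.2 (iii) gives $D\Phi\,v=\bar v$. Since $\ell^\top\bar v=1$, $P_j\bar v=0$, and $S_j'(t)=0$ for all $j$, we get $s=\varepsilon F'(t)\le-\varepsilon$.

Suppose now that $t\in I_j$. By Lemma 4.2 (iv), $D\Phi=I$ and $\nabla c=\bar a+\nabla\phi(X)$. The vector $\nabla\phi(X)$ lies in $\operatorname{span}\{\ell,b^j\}$, and it is $O(\theta)$ by (4.3). In particular, $\ell^\top v=1+O(\theta)$. Differentiating $f$ along $v$ gives

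$$s=-2\varepsilon\,\ell^\top v+\frac\Lambda\rho\sum_{k=1}^N\nabla\psi(y_k)^\top\Big(P_kv-\rho S_k'(t)(\ell^\top v)e^k\Big). \tag{4.5}$$

For $k\ne j$, we have $S_k'(t)=0$, and Lemma 4.3 (iii) gives $\|P_kv\|\le N/R=N^{-2}$. These terms contribute $O(1/N)=O(\theta^2)$ to the sum.

The term $k=j$ vanishes unless $\|y_j\|<\frac12$. In that case, $\|P_jX\|\le\frac32\rho$, so that $|b^{j\top}X|\le C\rho<h/2$ for small $\varepsilon$. Then $\chi$ is the identity near $b^{j\top}X/h$, and

$$\nabla\phi(X)=\rho S_j'(t)b^j+\rho S_j''(t)(b^{j\top}X)\,\ell=\rho S_j'(t)b^j+O(\theta^2).$$

Expanding $V$ at $\bar a$ and using $Jb^j=e^j$, we obtain

$$v=\bar v+\rho S_j'(t)e^j+O(\theta^2).$$

Since $P_j\bar v=0$ and $\rho S_j'=O(\theta)$, the term $k=j$ is also $O(\theta^2)$. Finally, $\Lambda/\rho=10\varepsilon/\theta$, so that (4.5) becomes

$$s=-2\varepsilon+O(\varepsilon\theta). \tag{4.6}$$

This is at most $-\varepsilon$ for small $\varepsilon$.

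*Location of the points satisfying* (4.2). Say that $x$ *visits* $j$ if $t(x)\in I_j$, and that $x$ *guesses* $j$ if $\|P_j\Phi(x)/\rho-e^j\|\le\frac12$.

Let $x$ satisfy (4.2). Since $f>0$ when $t<0$, the preceding step shows that $t>T$. Hence $\psi(y_j)=1$ for each $j$ not guessed by $x$. If there were at least $N/2$ such indices, (4.4) would give $f(x)\ge N\Lambda/10>0$. Therefore $x$ guesses more than $N/2$ indices.

*Counting the evaluations.* Consider a deterministic algorithm with $Q\le N/4$ trial points. Note that $u$, $c_0$, $\Phi$, $\ell$, and the $P_j$ do not depend on the draw.

Suppose that $x$ neither visits nor guesses $j$. Near $x$, the $j$th term of $\phi$ is then zero. The $j$th term of $\Psi$ is $\Lambda\psi(P_jX/\rho)$ if $t$ is to the left of $I_j$, and $\Lambda$ if $t$ is to its right. These default expressions do not involve $(e^j,b^j)$.

Simulate the algorithm, answering with the true terms for the indices visited by the current or an earlier trial point, and with the default expressions for the other indices. Conditionally on the simulated history and the visited pairs, the unvisited pairs remain uniformly distributed. The $N^2$ candidates for $e^j$ are at mutual distance $\sqrt2$. A simulated trial point therefore guesses a given unvisited index with probability at most $N^{-2}$. The probability that this ever happens is at most $QN\cdot N^{-2}\le\frac14$.

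If it never happens, the simulated run coincides with the true run. Each trial point visits at most two indices, so that none guesses more than $2Q\le N/2$ indices. Hence none satisfies (4.2).

For a randomized algorithm, we average over its random choices and select a draw for which the probability of success is at most $\frac14$. Since $N$ is of order $\varepsilon^{-\nu}$, the theorem is proved. □

The argument also applies to the speeded-up test of [5, (6.1)], which accepts $x$ when $s(x)\ge\omega_2s(x')$ for an earlier inner iterate $x'$. Choose $\eta'\in(0,1]$ with $(1+2\eta')\omega_2<1$, and replace $1+S(t)$ by $1+\eta'S(t)$ in $F'$. Then (4.4) is unchanged, and (4.6) becomes $s=-(1+\eta')\varepsilon+O(\varepsilon\theta)$. For small $\varepsilon$, we get $-(1+2\eta')\varepsilon\le s\le-\varepsilon$ on $\{0\le t\le T\}$, so that no two points of this set pass the test.

## 5 The Householder basis in small dimension

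Theorem 4.4 uses many variables. For the Householder rule, the cost is already polynomial in $1/\varepsilon$ with five variables, because the constraint can attract the guiding paths into a hidden tube.

Hiding a random walk is a classical device in local search, due to Aldous [3]. We use the comparison of walks with a common beginning from Aaronson [1], and the clock coordinate of Zhang [21]. See Vavasis [19] and Bubeck and Mikulincer [6] for hidden paths in smooth minimization.

**Theorem 5.1.** *There are constants $C$ and $\varepsilon_0>0$ with the following property. Suppose that $m=1$, $n\ge5$, $|\mu|\le\sigma$, and $\varepsilon\le\varepsilon_0$, and that the Householder rule is used. Then, for any randomized search algorithm making at most $1/(C\varepsilon)$ evaluations, there is a standard search problem of level $\varepsilon$, with $C^\infty$ data, on which it finds a point satisfying* (2.5) *with probability at most $\frac14$.*

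**Proof.** Write $t=x_1$ and $y=(x_2,x_3,x_4)$, and take $u=(1,0,\dots,0)^\top$. Let $\kappa>0$ be a small constant, let $N$ be the largest integer with $2\varepsilon(N+4)<\kappa$, and set $T=N+3$. Draw $e^1,\dots,e^N$ independently and uniformly in $\{-1,1\}^3$. Define

$$\Gamma(t)=\kappa^4\sum_{j=1}^NS(t-2-j)e^j,\qquad z=y-\Gamma(t),$$

$$f(x)=\varepsilon F(t)+\kappa\psi(z),\qquad c(x)=x_n+\kappa\int_0^tS(\xi-1)\,d\xi+\frac{\kappa^2}2S(t-2)\beta(z)\|z\|^2 .$$

The derivatives of $f$ and of $c-x_n$ of orders $1,\dots,p+1$ are $O(\kappa+\varepsilon)$, and $\varepsilon F>-\kappa$. Near the origin, $f=\varepsilon F(t)$ and $c=x_n$. For small $\kappa$ and $\varepsilon$, this is therefore a standard problem of level $\varepsilon$.

Set $\alpha=\partial_tc$, $b=\nabla_yc$, and $d=\|\nabla c\|(\|\nabla c\|+1)\in[2,4]$. The Householder formula gives the components of $v$ along $t$ and $y$:

$$v_t=1-\alpha^2/d,\qquad v_y=-\alpha b/d .$$

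Thus

$$s=\varepsilon F'(t)v_t+\kappa\nabla\psi(z)^\top\big(v_y-v_t\Gamma'(t)\big). \tag{5.1}$$

We have $v_t=1$ for $t\le1$, and $v_t\ge\frac12$ everywhere. By (4.1), the first term of (5.1) is at most $-\varepsilon$ for $0\le t\le T$.

Let us show that the second term is nonpositive. If $\nabla\psi(z)\ne0$, this gradient is a positive multiple of $z$, with $\frac14<\|z\|<\frac12$, and $b=\kappa^2S(t-2)z$. For $t\ge2$, we have $\alpha=\kappa+O(\kappa^2)\ge\kappa/2$. If $t\le3$, then $\Gamma'(t)=0$ and $z^\top v_y\le0$. If $t\ge3$, then for small $\kappa$,

$$z^\top\big(v_y-v_t\Gamma'(t)\big)\le-\tfrac18\kappa^3\|z\|^2+C\kappa^4\|z\|\le0 .$$

We fix such a $\kappa$. A point satisfying (2.5) has $f\le0$, hence $t\ge0$, and therefore $t>T$. Since $\varepsilon F>-\kappa$, it also has $\|z\|<\frac12$.

Consider a deterministic algorithm with $Q$ trial points, and let $\pi$ be its probability of success. For $1\le i\le N$, let $\Gamma^i$ be obtained from $\Gamma$ by redrawing $e^i,\dots,e^N$, and set

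$$\mathcal T_i(\Gamma)=\{x:\ t\ge i+2,\ \|y-\Gamma(t)\|\le1\}.$$

The problems defined by $\Gamma$ and $\Gamma^i$ coincide outside the closed set $\mathcal T_i(\Gamma)\cup\mathcal T_i(\Gamma^i)$. The two runs thus have the same trial points, up to and including the first one in this set. Such a point exists with probability at least $\pi$. The pair $(\Gamma,\Gamma^i)$ is exchangeable, so this point exists and lies in $\mathcal T_i(\Gamma^i)$ with probability at least $\pi/2$. Denoting by $x^1,\dots,x^Q$ the trial points of the run on $\Gamma$, we get

$$\frac{N\pi}2\le\sum_{l=1}^Q\sum_{i=1}^N\operatorname{Prob}\big(x^l\in\mathcal T_i(\Gamma^i)\big). \tag{5.2}$$

Condition on $\Gamma$, which fixes the coordinates $(t,y)$ of $x^l$. If $t\ge i+2$, the number of redrawn steps completed at time $t$ is

$$k=\min(\lfloor t\rfloor-3,N)-i+1\ge0 .$$

Their sum takes any given value in $\mathbb Z^3$ with probability at most $C(k+1)^{-3/2}$. Given the other steps, the event $x^l\in\mathcal T_i(\Gamma^i)$ confines this sum to a ball of radius $\kappa^{-4}$, which contains $O(1)$ integer points. Distinct indices $i$ give distinct values of $k$. The inner sum in (5.2) is therefore at most $C\sum_{k\ge0}(k+1)^{-3/2}$.

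It follows that $\pi=O(Q/N)=O(Q\varepsilon)$. Averaging as in the proof of Theorem 4.4 gives the result for randomized algorithms. □

## 6 Conclusion

On the class of problems of Section 2, and in large dimension, the reduced Wolfe condition with an orthonormal basis costs of the order of $\varepsilon^{-1-1/(p^2+2p)}$ evaluations in the worst case. No rescaling or extrapolation in the PLS can lower this exponent, and a predictor-corrector search attains it. With an elimination basis, the cost is polylogarithmic. The difference comes from Lemma 4.1: some direction of an orthonormal basis must respond to a change of the constraint gradient in many independent ways.

The hard problems have a small reduced gradient at a point from which a large decrease is still possible. They do not conflict with the acceptance of the unit stepsize near a regular solution, nor with the small numbers of inner iterations reported in [5]. They do support limiting the number of inner iterations when a QR basis is used. The predictor-corrector search is meant to establish a bound: it uses the constants of the problem class, and for $p\ge2$ its subproblem may be nonconvex.

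Two cases remain open. In fixed dimension $n\ge5$, our bounds for the Householder rule leave a gap between $\varepsilon^{-1}$ and $\varepsilon^{-\nu}$. Also, the lower bounds do not cover bases that depend on the search direction, as under the locking condition of [15], or on the previous trial points.

## References

[1] S. Aaronson (2006). Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35, 804–824.

[2] J. Abadie and J. Carpentier (1969). Generalization of the Wolfe reduced gradient method to the case of nonlinear constraints. In R. Fletcher, ed., *Optimization* (Academic Press, London), 37–47.

[3] D. Aldous (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11, 403–413.

[4] N. Alon and J.H. Spencer (2016). *The Probabilistic Method* (fourth edition). John Wiley & Sons, Hoboken.

[5] P. Armand and J.Ch. Gilbert (1995). A piecewise line-search technique for maintaining the positive definiteness of the matrices in the SQP method. Research Report 2615, INRIA.

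[6] S. Bubeck and D. Mikulincer (2020). How to trap a gradient flow. arXiv:2001.02968.

[7] R.H. Byrd and R.B. Schnabel (1986). Continuity of the null space basis and constrained optimization. *Mathematical Programming*, 35, 32–41.

[8] R.H. Byrd, R.A. Tapia, and Y. Zhang (1992). An SQP augmented Lagrangian BFGS algorithm for constrained optimization. *SIAM Journal on Optimization*, 2, 210–241.

[9] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120.

[10] T.F. Coleman and D.C. Sorensen (1984). A note on the computation of an orthonormal basis for the null space of a matrix. *Mathematical Programming*, 29, 234–242.

[11] R. Fletcher (1987). *Practical Methods of Optimization* (second edition). John Wiley & Sons, Chichester.

[12] J.Ch. Gilbert (1991). Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization. *Mathematical Programming*, 50, 1–28.

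[13] J.Ch. Gilbert (1997). On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization. *SIAM Journal on Optimization*, 7, 780–813.

[14] H. Hamaguchi, N. Marumo, and A. Takeda (2026). The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

[15] W. Huang, K.A. Gallivan, and P.-A. Absil (2015). A Broyden class of quasi-Newton methods for Riemannian optimization. *SIAM Journal on Optimization*, 25, 1660–1685.

[16] A.S. Lewis and M.L. Overton (2013). Nonsmooth optimization via quasi-Newton methods. *Mathematical Programming*, 141, 135–163.

[17] M.J.D. Powell (1978). A fast algorithm for nonlinearly constrained optimization calculations. In G.A. Watson, ed., *Numerical Analysis Dundee 1977*, Lecture Notes in Mathematics 630 (Springer-Verlag, Berlin), 144–157.

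[18] Z. Tian, J. Hu, Z. Yao, and B. Li (2026). A Euclidean quasi-Newton method for matrix-manifold optimization via almost-global coordinates. arXiv:2611.24101.

[19] S.A. Vavasis (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3, 60–80.

[20] K. Yano and S. Bochner (1953). *Curvature and Betti Numbers*. Princeton University Press, Princeton.

[21] S. Zhang (2009). Tight bounds for randomized and quantum local search. *SIAM Journal on Computing*, 39, 948–977.
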